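# Collective Rademacher Complexity in Structured Prediction: Optimal Generalization from One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor is often fitted to one large example whose variables are dependent. London, Huang, Taskar and Getoor (2013) stated a risk bound for this setting in terms of weak dependence, collective stability and Rademacher complexity. We show that their bound fails, even for independent data, and we prove a sharp replacement under the same dependence and stability assumptions. The new bound uses the *collective Rademacher complexity*, which measures how the total loss responds to single-variable changes. If the dependency matrix has norm at most $\tau$, the expected generalization gap is at most a universal constant times this complexity at sample size $n/\tau^2$. No logarithmic factor is lost, and neither locality nor smoothness of inference is required. The effective sample size $n/\tau^2$ is optimal. As applications, we obtain a margin-free bound for constrained MAP inference and a dimension-free bound for collective regression.

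## 1. Introduction

In network classification, scene labeling and related tasks, the training set may be a single structure with $n$ interdependent variables. Two features separate this setting from classical learning theory. The observations are dependent, and joint inference allows each prediction to depend on every input.

London et al. (2013) control the first feature by the norm of a dependency matrix $\boldsymbol\Theta$, and the second by a *collective stability* parameter $\beta$. For an $(M,\lambda)$-admissible loss, their main result (Theorem 2) asserts that, with probability at least $1-\delta$, every hypothesis satisfies

$$
\overline L(h)\le L(h,\mathbf Z)+2\lambda\sum_j\overline{\mathfrak R}_n(\mathcal H^j)+(M+\lambda\beta)\|\boldsymbol\Theta\|_\infty\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{1}
$$

Here $\overline{\mathfrak R}_n(\mathcal H^j)=\mathbb E\sup_h\frac1n\sum_i\sigma_ih_i^j(\mathbf X)$ is the Rademacher complexity of the $j$th component of the predictions. The symmetrization step behind (1), their Lemma 3, does not hold for joint inference, and we give a counterexample to (1) itself. Later PAC-Bayes analyses (London et al., 2014; 2016) avoid this step. To reach deterministic predictors they use continuity in the weights, which gives rates of order $\sqrt{d\ln n/n}$ for $d$ weights.

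We make three contributions. First, we prove a Rademacher bound under the dependence and stability assumptions of (1), with the same confidence term. The random signs are attached to single-variable increments of the total loss, and the sample size is $n/\|\boldsymbol\Theta\|_\infty^2$. Second, we prove matching lower bounds. Up to a universal constant, our bound is attained for every class of local predictors. For collective predictors, it has the optimal joint dependence on stability, mixing, class size and $n$. Third, we apply it to two templated models. One uses exact MAP inference, which is discontinuous in the weights. The other may have infinitely many weights, and generalizes at rate $1/\sqrt n$.

The proof builds the example from independent blocks, which are glued together along a binary tree. Weak dependence implies that each gluing changes few variables. We then resample the construction in a random order that is correlated along the same tree. The resulting symmetrization inequality charges each gluing only for the variables it changes, however sensitive that gluing is to its input.

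## 2. Preliminaries

Let $\mathbf Z=(Z_i)_{i=1}^n$, where $Z_i=(X_i,Y_i)$ takes values in a Polish space $\mathcal Z=\mathcal X\times\mathcal Y$. For an interval $I\subseteq[n]$, let $\mu_I$ be the law of $(Z_i)_{i\in I}$. We assume neither stationarity nor a common marginal.

A hypothesis is a map $h:\mathcal X^n\to\hat{\mathcal Y}^n$, with $\hat{\mathcal Y}$ a subset of a Euclidean space. Given a loss $\ell:\mathcal Y\times\hat{\mathcal Y}\to\mathbb R$ and a class $\mathcal H$, the empirical loss, risk and generalization gap are

$$
L(h,\mathbf Z)\triangleq\frac1n\sum_{i=1}^n\ell(Y_i,h_i(\mathbf X)),\qquad
\overline L(h)\triangleq\mathbb E L(h,\mathbf Z),\qquad
\Phi(\mathbf Z)\triangleq\sup_{h\in\mathcal H}\big(\overline L(h)-L(h,\mathbf Z)\big).
$$

Hypotheses and losses are Borel, and classes are countable, so that suprema are measurable. The term *Lipschitz*, for functions on $\mathcal Z^n$, refers to the Hamming distance $\rho$.

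Throughout, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs. We use Khintchine's inequality in the form $\mathbb E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$ (Szarek, 1976).

## 3. Related Work

Factor-graph bounds for structured prediction (Cortes et al., 2016) converge as the number of examples grows. The closest work on a single example is that of London et al. (2013; 2014; 2016). Their PAC-Bayes bounds also cover some non-uniform notions of stability, which we do not consider. Boll & Schnörr (2023) give PAC-Bayes bounds with a Wasserstein dependency matrix. Keriven & Viegas (2026) combine stability with covering numbers for node prediction.

More is known for *local* predictors, whose empirical loss is an average of single-variable terms. Yu (1994) and Mohri & Rostamizadeh (2009) use blocking for stationary mixing sequences. Dagan et al. (2019) prove Gaussian complexity bounds under a log-influence condition, and Chen et al. (2026) obtain sharp VC rates under Dobrushin's condition. These results do not cover joint inference. Martingale methods lead to sequential complexities (Rakhlin et al., 2015), which need not vanish even for thresholds.

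For nonlinear statistics of *independent* variables, Maurer & Pontil (2019) prove uniform bounds under conditions on second differences. Bounding deviations by randomly signed first differences goes back to Pisier (1986). Ivanisvili, van Handel & Volberg (2020) made Pisier's inequality dimension-free on the discrete cube by using the score of a resampling process as the multiplier. Fu & Gao (2026) treat other product spaces. Our Lemma 5 builds on the score idea of Ivanisvili et al. Its new ingredient is the tree-correlated resampling order, which accommodates dependence.

Two other steps adapt familiar devices. The telescoping in Lemma 3 is in the spirit of Marton's (1996) transportation method. The repetition argument in Lemma 6 comes from the theory of equal-norm type in Banach spaces (see James, 1978).

## 4. Concentration and Coupling

This section shows that two independent adjacent segments can be given their correct joint law by changing few variables.

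Fix any ordering of the variables, and a version of the law of each $Z_i$ given $\mathbf Z_{1:i-1}$. Composing these kernels defines $\mathbb P(\cdot\mid\mathbf z_{1:i})$. For $i<j$, let

$$
\eta_{i,j}\triangleq\sup_{\mathbf z_{1:i-1},z_i,z_i'}\big\|\mathbb P(\mathbf Z_{j:n}\mid\mathbf z_{1:i-1},z_i)-\mathbb P(\mathbf Z_{j:n}\mid\mathbf z_{1:i-1},z_i')\big\|_{\rm TV},
$$

where $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$. The *dependency matrix* $\boldsymbol\Theta$ is upper triangular, with $\theta_{i,i}=1$ and $\theta_{i,j}=\eta_{i,j}$ for $i<j$. Our only assumption on the distribution is

$$
\|\boldsymbol\Theta\|_\infty=\max_i\sum_j\theta_{i,j}\le\tau .
$$

Define $\omega_j\triangleq\sum_i\theta_{i,j}$ and $s(I)^2\triangleq\tau\sum_{j\in I}\omega_j$. Then $s(I)^2$ is additive in $I$, and $s([n])^2\le\tau^2n$.

The first lemma is the concentration inequality of Kontorovich & Ramanan (2008) and Chazottes et al. (2007), in a form localized to an interval.

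**Lemma 1.** *Let $g:\mathcal Z^n\to\mathbb R$ be Borel and 1-Lipschitz, and suppose it depends only on coordinates in $I$. Then*

$$
\big|\mathbb E[g\mid\mathbf z_{1:i-1},z_i]-\mathbb E[g\mid\mathbf z_{1:i-1},z_i']\big|\le\sum_{j\in I}\theta_{i,j}\le\tau, \tag{2}
$$

$$
\mathbb E\,e^{t(g-\mathbb Eg)}\le e^{t^2s(I)^2/8}\qquad(t\in\mathbb R). \tag{3}
$$

*Proof.* Replacing $z_i'$ by $z_i$ in the argument of $g$ costs at most $\mathbb 1[i\in I]$. With $\mathbf z_{1:i}$ fixed, let $g_j(\mathbf z_{j:n})$ be the infimum of $g$ over $\mathbf z_{i+1:j-1}$, for $i<j\le n+1$. These functions are universally measurable. We have $g_{i+1}=g(\mathbf z_{1:i},\cdot)$, and $g_{n+1}$ is constant.

The difference $g_j-g_{j+1}$ depends only on $\mathbf z_{j:n}$ and lies in $[0,\mathbb 1[j\in I]]$. Its two conditional expectations therefore differ by at most $\eta_{i,j}\mathbb 1[j\in I]$. Summing over $j$ gives (2). Hoeffding's lemma, applied to the Doob martingale, gives (3), because $\sum_i(\sum_{j\in I}\theta_{i,j})^2\le s(I)^2$. □

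The assumption bounds the row sums of $\boldsymbol\Theta$. It also controls the column sums in mean square.

**Lemma 2.** $\sum_j\omega_j^2\le2\tau^2n$.

*Proof.* Marginalization does not increase total variation, so $\theta_{i,j}\le\theta_{i,k}$ for $i\le k\le j$. Hence

$$
\sum_j\omega_j^2\le2\sum_{i\le k}\sum_{j\ge k}\theta_{i,j}\theta_{k,j}\le2\tau\sum_{i\le k}\theta_{i,k}\le2\tau^2n.\qquad\square
$$

**Lemma 3 (Gluing).** *Split an interval $I$ into a left part $I'$ and a right part $I''$ that starts at $j$. Let $D=\tau\omega_j$. There is a coupling of $\mathbf Z^-\sim\mu_{I'}\otimes\mu_{I''}$ and $\mathbf Z^+\sim\mu_I$ such that*

$$
\mathbb E\,\rho(\mathbf Z^-,\mathbf Z^+)^2\le D^2+4D^{2/3}s(I)^{4/3}. \tag{4}
$$

*Proof.* We first show that every Borel 1-Lipschitz $g$ on $\mathcal Z^I$ satisfies

$$
\mathbb Eg(\mathbf Z^+)-\mathbb Eg(\mathbf Z^-)\le D. \tag{5}
$$

Regard $g$ as a function on $\mathcal Z^n$. For $0\le i<j$ and a fixed suffix $\mathbf u$, put

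$$
g_i(\mathbf z_{1:i},\mathbf u)=\mathbb E[g(\mathbf Z_{1:j-1},\mathbf u)\mid\mathbf z_{1:i}].
$$

The left side of (5) equals

$$
\sum_{i=1}^{j-1}\mathbb E\big[g_i(\mathbf Z_{1:i},\mathbf Z_{j:n})-g_{i-1}(\mathbf Z_{1:i-1},\mathbf Z_{j:n})\big].
$$

Given $\mathbf Z_{1:i-1}$, draw a copy $Z_i'$ of $Z_i$, independently of $\mathbf Z_{i:n}$. Let $P$ and $P'$ be the laws of the suffix after the histories $(\mathbf Z_{1:i-1},Z_i)$ and $(\mathbf Z_{1:i-1},Z_i')$. Set

$$
\psi(\mathbf u)=g_i(\mathbf Z_{1:i-1},Z_i,\mathbf u)-g_i(\mathbf Z_{1:i-1},Z_i',\mathbf u).
$$

By (2), $|\psi|\le\tau$. The $i$th summand is $\mathbb E\int\psi\,dP$. Exchanging $Z_i$ and $Z_i'$ shows that it equals $\frac12\mathbb E\int\psi\,d(P-P')$, which is at most $\tau\eta_{i,j}$. This proves (5).

Now choose a coupling that minimizes the mean of $K=\rho(\mathbf Z^-,\mathbf Z^+)$. The cost $\rho$ is lower semicontinuous, so Kantorovich duality applies (Villani, 2003, Theorem 1.3). The minimum is attained, and it equals the supremum of $\mathbb E\phi_+(\mathbf Z^+)-\mathbb E\phi_-(\mathbf Z^-)$ over bounded continuous functions with $\phi_+(\mathbf z)-\phi_-(\mathbf z')\le\rho(\mathbf z,\mathbf z')$.

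For such a pair, $g(\mathbf z)=\inf_{\mathbf z'}[\rho(\mathbf z,\mathbf z')+\phi_-(\mathbf z')]$ is 1-Lipschitz and satisfies $\phi_+\le g\le\phi_-$. Minimizing over the set of changed coordinates and their new values expresses $g$ as an infimum of continuous functions, so it is Borel. Thus there are Borel 1-Lipschitz functions $g^{(k)}$ with

$$
\mathbb E\big[g^{(k)}(\mathbf Z^+)-g^{(k)}(\mathbf Z^-)\big]\to\mathbb EK .
$$

In particular, $\mathbb EK\le D$. The variables $K-g^{(k)}(\mathbf Z^+)+g^{(k)}(\mathbf Z^-)$ lie in $[0,2n]$ and have means tending to zero, so they tend to zero in $L_4$.

Inequality (3) holds under $\mu_I$. It also holds under $\mu_{I'}\otimes\mu_{I''}$, by applying it to one factor at a time. It gives the two-sided tail bound $2e^{-2x^2/s(I)^2}$, and integration gives $\|g-\mathbb Eg\|_4\le s(I)$ under either law. Passing to the limit yields $\|K-\mathbb EK\|_4\le2s(I)$. Since $\mathbb E|K-\mathbb EK|\le2D$, Hölder's inequality gives

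$$
\operatorname{Var}K\le(2D)^{2/3}(2s(I))^{4/3}.
$$

Adding $(\mathbb EK)^2\le D^2$ proves (4). □

## 5. Generalization Bounds

We keep the stability and loss conditions of London et al. (2013).

**Definition 1.** A class $\mathcal H$ has *uniform collective stability* $\beta$ if $\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta$ whenever $h\in\mathcal H$ and $\rho(\mathbf x,\mathbf x')\le1$.

**Definition 2.** A loss is *$(M,\lambda)$-admissible* if, for all arguments, $|\ell(y,\hat y)-\ell(y',\hat y)|\le M$ and $|\ell(y,\hat y)-\ell(y,\hat y')|\le\lambda\|\hat y-\hat y'\|_1$.

Let $\mathcal F\triangleq\{\mathbf z\mapsto nL(h,\mathbf z):h\in\mathcal H\}$ be the class of total losses. By the triangle inequality, its members are $(M+\lambda\beta)$-Lipschitz.

**Definition 3.** A *perturbation* is a pair $e=(\mathbf z,\mathbf z')$ with $\rho(\mathbf z,\mathbf z')\le1$. Write $\partial f(e)=f(\mathbf z)-f(\mathbf z')$. The *collective Rademacher complexity* of $\mathcal F$ at sample size $N$ is

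$$
\mathfrak C_N(\mathcal F)\triangleq\sup_{e_1,\ldots,e_N}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{k=1}^N\sigma_k\,\partial f(e_k).
$$

This is an ordinary worst-case Rademacher complexity of functions bounded by $M+\lambda\beta$, so the usual counting, chaining and contraction estimates apply. For local predictors, $h_i(\mathbf x)=h(x_i)$, it is at most twice the worst-case Rademacher complexity of the single-variable losses. Our main theorem follows.

**Theorem 1.** *Let $\mathcal H$ have uniform collective stability $\beta$, let $\ell$ be $(M,\lambda)$-admissible, and suppose $\|\boldsymbol\Theta\|_\infty\le\tau$. Put $N=\lceil n/\tau^2\rceil$. There is a universal constant $C\le8000$ such that*

$$
\mathbb E\,\Phi(\mathbf Z)\le C\,\mathfrak C_N(\mathcal F). \tag{6}
$$

*Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
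\overline L(h)\le L(h,\mathbf Z)+C\,\mathfrak C_N(\mathcal F)+(M+\lambda\beta)\,\tau\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{7}
$$

**Corollary 1.** *If the empirical loss is averaged over $m$ independent examples, then (7) holds with $N=\lceil mn/\tau^2\rceil$ and with $mn$ in place of $n$ in the last term.*

Indeed, the concatenated sample has a block diagonal dependency matrix with the same norm, and each perturbation affects only one example.

The proof of Theorem 1 uses three lemmas. The first selects a tree along which gluing is cheap. An *interval tree* has root $[n]$, and each internal node is an interval partitioned by its two children. Set $\kappa_v=|v|^2$ at a leaf. At an internal node, let $\kappa_v$ be the right side of (4) for its split. Let

$$
A\triangleq\sum_{l\ge0}2^{-l/9}<14 .
$$

**Lemma 4.** *There is an interval tree with at most $3N$ nodes, and weights $a_v>0$ summing to at most $A$ along each root-to-leaf path, such that*

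$$
\sum_v\kappa_v/a_v^2\le9A\tau^2n .
$$

*Proof.* Let $b=\lceil\tau^2\rceil\le2\tau^2$. Choose $H\ge1$ with $2^{H-1}b\ge n$, and draw $u$ uniformly from $\{0,\ldots,2^{H-1}b-1\}$. For $0\le l\le H$, partition $[n]$ into *$l$-cells* according to the value of $\lfloor(j-1+u)/(2^lb)\rfloor$. There is only one $H$-cell.

The distinct cells form an interval tree. The *level* of a node is the least $l$ for which it is an $l$-cell. There are at most $N+1$ leaves, hence at most $3N$ nodes. Give a node of level $l$ the weight $2^{-l/9}$. Levels strictly decrease along each path from the root, so the path sums are at most $A$.

Fix $l\ge1$. A node of level $l$ can be split at $j$ only if $2^{l-1}b$ divides $j-1+u$, which has probability $1/(2^{l-1}b)$. Write $D_v$ for the value of $D$ at node $v$. By Lemma 2,

$$
\mathbb E_u\sum_{v\text{ of level }l}D_v^2\le\frac{\tau^2\sum_j\omega_j^2}{2^{l-1}b}\le4\cdot2^{-l}\tau^2n .
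$$

Nodes of equal level are disjoint, so their values $s(v)^2$ sum to at most $\tau^2n$. The inequalities of Hölder and Jensen now give

$$
\mathbb E_u\sum_{v\text{ of level }l}\kappa_v\le\big(4\cdot2^{-l}+4(4\cdot2^{-l})^{1/3}\big)\tau^2n\le9\cdot2^{-l/3}\tau^2n .
$$

The last bound also holds for $l=0$, where the sum is at most $bn$. Multiply by $2^{2l/9}$ and sum over $l$. The result is at most $9A\tau^2n$, so some value of $u$ gives the required tree. □

Fix this tree. We generate an example from independent uniform seeds $U=(U_v)_v$. A leaf $v$ uses $U_v$ to output a draw from $\mu_v$. An internal node concatenates the independent outputs of its children, and uses $U_v$ to transform them according to the coupling of Lemma 3. On Polish spaces, these operations can be realized by Borel maps. By induction, node $v$ outputs a draw from $\mu_v$. In particular, the root output $\mathbf Z(U)$ has the law of $\mathbf Z$.

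We attach two full examples, $\mathbf Z^{v,+}(U)$ and $\mathbf Z^{v,-}(U)$, to each node $v$.

- The complement of $v$ is partitioned by the siblings of $v$ and of its ancestors. There, both examples equal the outputs of those siblings.
- On $v$, the example $\mathbf Z^{v,+}$ equals the output of $v$.
- On $v$, the example $\mathbf Z^{v,-}$ equals the concatenated outputs of its children, or a fixed configuration if $v$ is a leaf.

Thus $\mathbf Z^{v,-}$ does not depend on $U_v$, and

$$
\mathbf Z^{\mathrm{root},+}=\mathbf Z(U),\qquad
\mathbf Z^{v,-}=\mathbf Z^{w,+}\ \text{ for each child }w\text{ of }v,\qquad
\mathbb E\,\rho(\mathbf Z^{v,+},\mathbf Z^{v,-})^2\le\kappa_v. \tag{8}
$$

Write $\Delta_vf(U)=f(\mathbf Z^{v,+}(U))-f(\mathbf Z^{v,-}(U))$. Changing one seed can alter every gluing above it. The next lemma shows that we need not pay for these alterations.

**Lemma 5 (Symmetrization along a tree).** *There are independent symmetric variables $S_v$, independent of $U$, with $\mathbb ES_v^2=\pi^2/a_v^2$, such that*

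$$
\mathbb E\sup_{f\in\mathcal F}\big(\mathbb Ef(\mathbf Z)-f(\mathbf Z)\big)\le2A\;\mathbb E\sup_{f\in\mathcal F}\sum_vS_v\,\Delta_vf(U).
$$

*Proof.* Let $U'$ be an independent copy of $U$. Independently of both, draw independent variables $\xi_v$ with densities

$$
p_v(x)=\frac1{a_v}\cos^2\!\Big(\frac{\pi x}{2a_v}\Big)\mathbb 1[|x|\le a_v].
$$

Each density is even and continuously differentiable on $\mathbb R$. Its score $S_v=p_v'(\xi_v)/p_v(\xi_v)$ is symmetric, and direct integration gives $\mathbb ES_v^2=\pi^2/a_v^2$.

Assign node $v$ the resampling time $G_v=\sum_{w\supseteq v}\xi_w$, where the sum runs over $v$ and its ancestors. Let $U_v^t=U_v'$ if $G_v\le t$, and $U_v^t=U_v$ otherwise. Almost surely, $U^{-A}=U$ and $U^A=U'$.

We need a differentiation formula. The vector $(G_v)_v$ has the compactly supported $C^1$ density

$$
p(\mathbf g)=\prod_vp_v(g_v-g_{\mathrm{parent}(v)}),
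$$

where the parent term is zero at the root. For any real function $\phi$ on binary vectors indexed by the nodes, define

$$
P_\phi(\mathbf t)=\mathbb E\,\phi\big((\mathbb 1[G_w\le t_w])_w\big)=\int\phi\big((\mathbb 1[g_w\le0])_w\big)\,p(\mathbf g+\mathbf t)\,d\mathbf g .
$$

This function is $C^1$. Shifting all coordinates in the subtree of $v$ by the same amount changes only the factor $p_v$. Therefore

$$
\sum_{w\subseteq v}\frac{\partial P_\phi}{\partial t_w}(\mathbf t)=\mathbb E\Big[S_v\,\phi\big((\mathbb 1[G_w\le t_w])_w\big)\Big]. \tag{9}
$$

Fix $U$, $U'$ and $f$, and evaluate (9) at $\mathbf t=(t,\ldots,t)$. At the root, it gives

$$
\frac d{dt}\mathbb E_\xi f(\mathbf Z(U^t))=\mathbb E_\xi\big[S_{\rm root}f(\mathbf Z^{\mathrm{root},+}(U^t))\big]. \tag{10}
$$

Next let $\phi$ be $f(\mathbf Z^{v,-})$, viewed as a function of which seeds have been replaced. It ignores coordinate $v$, so $\partial P_\phi/\partial t_v=0$. The remaining terms on the left of (9) split over the subtrees of the children of $v$. Applying (9) to each child and using (8), we obtain

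$$
\mathbb E_\xi\big[S_vf(\mathbf Z^{v,-}(U^t))\big]=\sum_{w\text{ child of }v}\mathbb E_\xi\big[S_wf(\mathbf Z^{w,+}(U^t))\big],
$$

where the sum is empty at a leaf. Consequently, $\mathbb E_\xi\sum_vS_v\Delta_vf(U^t)$ telescopes to the right side of (10). Integration gives

$$
f(\mathbf Z(U'))-f(\mathbf Z(U))=\int_{-A}^A\mathbb E_\xi\sum_vS_v\,\Delta_vf(U^t)\,dt. \tag{11}
$$

By Jensen's inequality, the left side of the lemma is at most the expected supremum of (11) over $f$. Move that supremum inside the integral and inside $\mathbb E_\xi$. For fixed $t$, the conditional law of $U^t$ given $\xi$ is the law of $U$. Hence $U^t$ is independent of the scores, and the expected integrand is $\mathbb E\sup_f\sum_vS_v\Delta_vf(U)$ for every $t$. □

It remains to compare these increments with single-variable perturbations. Write $r(N)=N\mathfrak C_N(\mathcal F)$. The function $r$ is subadditive. It is also nondecreasing, since trivial perturbations are allowed.

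**Lemma 6.** *For $J\le3N$ pairs $(\mathbf z^k,\tilde{\mathbf z}^k)$ in $\mathcal Z^n$ and weights $w_k\ge0$,*

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{k=1}^J\sigma_kw_k\big(f(\mathbf z^k)-f(\tilde{\mathbf z}^k)\big)\le4\sqrt{2N}\,\mathfrak C_N(\mathcal F)\Big(\sum_kw_k^2\rho(\mathbf z^k,\tilde{\mathbf z}^k)^2\Big)^{1/2}.
$$

*Proof.* Put $b_k=w_k\rho(\mathbf z^k,\tilde{\mathbf z}^k)$, and discard terms with $b_k=0$. Join each pair by a shortest Hamming path, and let $e_k$ be a uniformly chosen step of that path. The $k$th summand equals $\sigma_kb_k\mathbb E\,\partial f(e_k)$. By Jensen's inequality, it suffices to bound

$$
\Psi(\mathbf b)=\mathbb E\sup_f\sum_k\sigma_kb_k\,\partial f(e_k)
$$

for fixed perturbations $e_k$. The function $\Psi$ is convex and even in each coordinate, so it is nondecreasing in each $|b_k|$.

Let $u=\|\mathbf b\|_2/\sqrt N$ and $m_k=\lceil b_k^2/u^2\rceil$. Then $\sum_km_k\le4N$. Let the variables $T_k$ be independent sums of $m_k$ signs. Khintchine's inequality gives $b_k\le\sqrt2\,u\,\mathbb E|T_k|$. By monotonicity and Jensen's inequality,

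$$
\Psi(\mathbf b)\le\sqrt2\,u\;\mathbb E\sup_f\sum_kT_k\,\partial f(e_k)\le\sqrt2\,u\,r(4N)\le4\sqrt2\,u\,r(N).
$$

The middle step lists each $e_k$ exactly $m_k$ times in Definition 3. □

*Proof of Theorem 1.* Suppose first that $\tau^2\le n$, so that $N\tau^2\le2n$. In Lemma 5, condition on $U$ and on the magnitudes $|S_v|$. The signs of the scores remain independent and uniform, so Lemma 6 applies. Jensen's inequality, (8) and Lemma 4 then give

$$
n\,\mathbb E\Phi\le2A\cdot4\sqrt{2N}\,\mathfrak C_N(\mathcal F)\Big(\pi^2\sum_v\frac{\kappa_v}{a_v^2}\Big)^{1/2}\le48\pi A^{3/2}\,n\,\mathfrak C_N(\mathcal F).
$$

Since $A<14$, the constant is below $8000$.

If $\tau^2>n$, then $N=1$. Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Exchangeability and Lemma 6 give

$$
n\,\mathbb E\Phi\le\mathbb E\sup_f\sigma_1\big(f(\mathbf Z')-f(\mathbf Z)\big)\le4\sqrt2\,n\,\mathfrak C_1(\mathcal F).
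$$

This proves (6). Finally, $n\Phi$ is $(M+\lambda\beta)$-Lipschitz, so (3) and Chernoff's bound give (7). □

## 6. Lower Bounds

Theorem 1 differs from (1) in its complexity measure and in its sample size. We show that neither can be left as it is in (1).

### 6.1. The Complexity of the Predictions Does Not Suffice

Let $\mathcal Y=\{\pm1\}$, $\hat{\mathcal Y}=[-1,1]$ and $\ell(y,\hat y)=(1-y\hat y)/2$. This loss is $(1,\frac12)$-admissible.

**Theorem 2.** *There are i.i.d. data and a class with collective stability $2$ such that $\overline{\mathfrak R}_n(\mathcal H)\le1/\sqrt n$, while $\Phi(\mathbf Z)=1/2$ almost surely. In particular, (1) fails for $\delta=1/2$ and every $n\ge20$.*

*Proof.* Let the $X_i$ be independent uniform signs, and let $Y_i=1$. For $\mathbf a\in\{\pm1\}^n$, define $h_i^{\mathbf a}(\mathbf x)=\langle\mathbf a,\mathbf x\rangle/n$ for every $i$. Changing one input moves each prediction by at most $2/n$, so $\beta=2$. Every hypothesis has risk $1/2$, and $\mathbf a=\mathbf X$ has empirical loss zero. However, $\overline{\mathfrak R}_n(\mathcal H)=\mathbb E|\sum_i\sigma_i|/n\le1/\sqrt n$. Inequality (1) would therefore give $1/2\le(1+\sqrt{2\ln2})/\sqrt n$, which is false for $n\ge20$. □

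### 6.2. The Effective Sample Size Is Optimal

**Theorem 3.** *Let $1\le\tau\le\sqrt n$ and $N=\lceil n/\tau^2\rceil$.*

*(a) Take any class of local predictors satisfying the hypotheses of Theorem 1, and append to each input a sign that the predictors ignore. Then*

$$
\sup_{\mathbb P:\ \|\boldsymbol\Theta\|_\infty\le\tau}\mathbb E\,\Phi(\mathbf Z)\ge\frac1{144}\,\mathfrak C_N(\mathcal F).
$$

*(b) Use the loss of Section 6.1. For every $\beta\ge1$ and integer $1\le d\le n/\tau^2$, there are a distribution with $\|\boldsymbol\Theta\|_\infty\le\tau$ and a class of $2^d$ hypotheses with collective stability $\beta$ such that*

$$
\mathbb E\,\Phi(\mathbf Z)\ge c_0\min\big\{1,\ \beta\tau\sqrt{d/n}\big\},
$$

*where $c_0>0$ is universal.*

Part (a) matches (6). Part (b) matches (6) combined with the counting estimate (12) below and the trivial bound $\Phi\le1$.

*Proof.* Let $b=\max\{1,\lfloor\tau^2/4\rfloor\}$, so that $\tau^2/8\le b\le\tau^2$. Form $J=\lfloor n/b\rfloor\ge N/2$ independent blocks of length $b$, and make any remaining variables constant. In each block, run a simple random walk $W_k=\epsilon_1+\dots+\epsilon_k$, with $W_0=0$. Put

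$$
\chi_k=\operatorname{sign}(W_{k-1}+W_k)\in\{\pm1\},\qquad V=\sum_{k=1}^b\chi_k .
$$

The $k$th variable of the block will record $\epsilon_k$ and a function of $\chi_k$. We define the conditional laws after arbitrary histories using only the recorded steps $\epsilon_k$.

Changing one step leaves two walks at distance two. Couple them by reflection until they meet, and identically afterwards. The suffixes starting $k$ positions later agree if the walks meet within $k-1$ steps. By the reflection principle, within a block,

$$
\eta_{i,i+k}\le2^{-(k-1)}\binom{k-1}{\lfloor(k-1)/2\rfloor}\le k^{-1/2}.
$$

Across blocks, the coefficients vanish. The row sums are thus at most $2\sqrt b\le\tau$ when $b\ge2$, and equal to one when $b=1$.

The variable $V$ is symmetric, and $|V|\le b$. Moreover,

$$
\mathbb E[VW_b]=\sum_{k=1}^b\mathbb E|W_k|\ge\frac{\sqrt2}3b^{3/2}.
$$

Cauchy–Schwarz gives $\mathbb EV^2\ge2b^2/9$, and hence $\mathbb E|V|\ge2b/9$.

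(a) Write $f(\mathbf z)=\sum_i\phi(z_i)$, where $\phi$ is the single-variable loss. Choose labeled points $p_j,q_j$ for $j\le J$. In block $j$, emit $p_j$ when $\chi_k=1$ and $q_j$ otherwise, with $\epsilon_k$ as the ignored sign. Then

$$
\mathbb Ef-f(\mathbf Z)=-\frac12\sum_{j=1}^JV_j\big(\phi(p_j)-\phi(q_j)\big).
$$

Apply Jensen's inequality to the magnitudes $|V_j|$, and take the supremum over the points. This gives

$$
\sup_{\mathbb P}n\,\mathbb E\Phi\ge\frac b9\,r(J)\ge\frac b{18}\,r(N)\ge\frac n{144}\,\mathfrak C_N(\mathcal F).
$$

(b) Let $X_i=(\epsilon_i,\chi_i)$ and $Y_i=1$. Form $d$ disjoint groups of $q=\lfloor J/d\rfloor\ge n/(4bd)$ blocks. Let $T_j(\mathbf x)$ be the sum of the $\chi$ entries in group $j$. For $\mathbf a\in\{\pm1\}^d$, let every prediction of $h^{\mathbf a}$ be $\frac\beta{2n}\sum_ja_jT_j(\mathbf x)$, clipped to $[-1,1]$. This class has collective stability $\beta$, and all its risks equal $1/2$ by symmetry. Thus

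$$
\Phi=\tfrac12\min\{1,\beta T/(2n)\},\qquad T=\sum_j|T_j(\mathbf X)|.
$$

The inequalities of Jensen and Khintchine give $\mathbb ET\ge\frac{\sqrt2}9db\sqrt q$, while $\|T\|_2\le db\sqrt q$. By the Paley–Zygmund inequality, $T\ge\mathbb ET/2$ with probability at least $1/162$. The claim follows because $db\sqrt q\ge\tau\sqrt{dn/32}$. □

## 7. Application

Suppose that $\mathcal H$ produces at most $\Pi$ distinct tuples of predictions on any $2n$ inputs. Since $N\le n$, it produces at most $\Pi$ increment vectors on $N$ perturbations. Massart's (2000) lemma bounds the expected maximum of $\Pi$ Rademacher sums by $\sqrt{2\ln\Pi}$ times the largest Euclidean norm of their coefficients. Hence

$$
\mathfrak C_N(\mathcal F)\le(M+\lambda\beta)\,\tau\sqrt{2\ln\Pi/n}. \tag{12}
$$

For binary predictions, if the maps $(\mathbf x,i)\mapsto h_i(\mathbf x)$ have VC dimension $d$, then Sauer's lemma gives $\Pi\le(2n^2+1)^d$. Thus finite VC dimension, collective stability and weak dependence suffice for generalization from one example.

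Covering estimates are also available. If a subset of $K$ hypotheses approximates $\mathcal H$ within $\epsilon$ in the distance $\sup_{\mathbf x}\|h(\mathbf x)-h'(\mathbf x)\|_1$, then (12) holds with $\Pi=K$ and an extra term $2\lambda\epsilon$. This recovers the rate $\sqrt{d\ln n/n}$ whenever $\ln K=O(d\ln(n/\epsilon))$. The next two models need not admit any such finite cover.

**Constrained MAP inference.** Fix a matroid on $[n]$. Examples include selecting exactly $k$ nodes, meeting group quotas, and selecting a spanning tree. Let $\mathbf f_i(\mathbf x)\in\mathbb R^d$ be feature vectors, and suppose that each input variable affects at most $Q$ of them. For $\mathbf w\in\mathbb Q^d$, let $h^{\mathbf w}(\mathbf x)\in\{0,1\}^n$ indicate the maximum-weight basis for the scores $\langle\mathbf w,\mathbf f_i(\mathbf x)\rangle$. The basis is computed greedily, with ties broken by index.

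**Theorem 4.** *For binary labels and the 0-1 loss, with probability at least $1-\delta$, every $\mathbf w$ satisfies*

$$
\overline L(h^{\mathbf w})\le L(h^{\mathbf w},\mathbf Z)+(1+2Q)\,\tau\left(C\sqrt{\frac{2d\ln(2n^3+1)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}\right).
$$

*Proof.* The greedy algorithm selects an element exactly when the preceding elements do not span it. Let $B_0$ be the greedy basis after deleting an element $i$. Whatever the score of $i$, the full greedy basis is contained in $B_0\cup\{i\}$ and has at least $|B_0|$ elements. Changing one score therefore changes at most two predictions, so $\beta\le2Q$.

On $2n$ inputs, the predictions are determined by the signs of at most $n^3$ linear forms in $\mathbf w$, one for each score comparison. Counting zeros, these forms have at most $\sum_{k\le d}2^k\binom{n^3}k\le(2n^3+1)^d$ sign patterns. Apply (12) and Theorem 1 with $M=\lambda=1$. □

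This bound requires no margin, no strong convexity, and no bound on the weights or features.

**Collective regression.** Let $\varphi$ map $\mathcal X$ into the ball of radius $B$ in a separable Hilbert space. Fix arbitrary edge weights $\alpha_{ij}\ge0$. For $\mathbf w$ in a countable dense subset of the ball of radius $R$, define

$$
h^{\mathbf w}(\mathbf x)=\arg\min_{\mathbf a\in\mathbb R^n}\sum_i\big(a_i-\langle\mathbf w,\varphi(x_i)\rangle\big)^2+\sum_{i<j}\alpha_{ij}(a_i-a_j)^2 .
$$

This is inference in a Gaussian conditional random field.

**Theorem 5.** *Let $\ell$ be $(M,\lambda)$-admissible on $\hat{\mathcal Y}=[-RB,RB]$, with a $\lambda'$-Lipschitz derivative in $\hat y$. Put $\Lambda=4\lambda+2RB\lambda'$. With probability at least $1-\delta$, every $\mathbf w$ satisfies*

$$
\overline L(h^{\mathbf w})\le L(h^{\mathbf w},\mathbf Z)+\frac\tau{\sqrt n}\left(\sqrt2\,C\Lambda RB+(M+2\lambda RB)\sqrt{\frac{\ln(1/\delta)}2}\right).
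$$

*Proof.* Let $\Gamma$ be the inverse of the identity plus the weighted graph Laplacian. It is symmetric and entrywise nonnegative, with unit row sums. We have $h_i^{\mathbf w}(\mathbf x)=\langle\mathbf w,\mathbf u_i\rangle$, where $\mathbf u_i=\sum_k\Gamma_{ik}\varphi(x_k)$. It follows that $\beta\le2RB$.

Consider a perturbation at coordinate $j$. It replaces $\mathbf u_i$ by $\mathbf u_i'=\mathbf u_i+2\Gamma_{ij}\mathbf u_0$, where $\mathbf u_0=(\varphi(x_j')-\varphi(x_j))/2$. All these vectors have norm at most $B$. The increment of the total loss is

$$
\sum_i\big[\ell(y_i,\langle\mathbf w,\mathbf u_i\rangle)-\ell(y_i,\langle\mathbf w,\mathbf u_i'\rangle)\big]+\ell(y_j,\langle\mathbf w,\mathbf u_j'\rangle)-\ell(y_j',\langle\mathbf w,\mathbf u_j'\rangle).
$$

Its derivative in $\mathbf w$, in direction $\mathbf v$, has absolute value at most

$$
2RB\lambda'\sum_i\Gamma_{ij}|\langle\mathbf v,\mathbf u_i\rangle|+2\lambda|\langle\mathbf v,\mathbf u_0\rangle|+2\lambda|\langle\mathbf v,\mathbf u_j'\rangle| .
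$$

This has the form $\sum_tc_t|\langle\mathbf v,\mathbf b_t\rangle|$, with $c_t\ge0$, $\sum_tc_t=\Lambda$ and $\|\mathbf b_t\|\le B$. By Cauchy–Schwarz, the increment is 1-Lipschitz with respect to the Euclidean distance between the vectors $(\sqrt{\Lambda c_t}\,\langle\mathbf w,\mathbf b_t\rangle)_t$.

Maurer's (2016) contraction inequality states that, if $|\psi_k(\mathbf w)-\psi_k(\mathbf w')|\le\|\phi_k(\mathbf w)-\phi_k(\mathbf w')\|_2$ for all $k,\mathbf w,\mathbf w'$, then

$$
\mathbb E\sup_{\mathbf w}\sum_k\sigma_k\psi_k(\mathbf w)\le\sqrt2\,\mathbb E\sup_{\mathbf w}\sum_{k,t}\sigma_{k,t}\phi_{k,t}(\mathbf w).
$$

For any $N$ perturbations, the right side is at most

$$
\sqrt2\,R\;\mathbb E\Big\|\sum_{k,t}\sigma_{k,t}\sqrt{\Lambda c_{k,t}}\,\mathbf b_{k,t}\Big\|\le\Lambda RB\sqrt{2N}.
$$

Hence $\mathfrak C_N(\mathcal F)\le\sqrt2\,\Lambda RB\tau/\sqrt n$, and Theorem 1 applies. □

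For fixed $\tau$, this bound does not depend on the feature dimension, the graph degrees or the edge weights.

## 8. Discussion

We have shown that an example of size $n$, with dependency norm $\tau$, supports uniform convergence at effective sample size $n/\tau^2$, even under joint inference. The complexity that governs this convergence is that of the loss increments. The Rademacher complexity of the predictions cannot play this role.

The result has three limitations. The constant $C$ is large and has not been optimized. The complexity $\mathfrak C_N$ is a worst case over perturbations, although Lemma 5 provides a distribution-dependent inequality. Finally, optimality is proved class by class for local predictors, but only in the minimax sense for collective predictors. Characterizing the gap of each individual collective class remains open.
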